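\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\title{The Exact Limiting Inclusion for Stochastic Approximation with Discontinuous Iterate-Dependent Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the limiting dynamics of stochastic approximation schemes in which both the drift and the transition kernel of the Markov noise jump across finitely many switching surfaces. The interpolated iterates are shown to be an asymptotic pseudotrajectory of a differential inclusion defined by a cell problem. This inclusion is exact: under perturbations whose average size vanishes, each of its solutions is followed and each of its internally chain transitive sets is a limit set. No ergodicity, transversality or non-degeneracy is assumed. The solutions are precisely the limits of polygons that move with the velocities of certain stationary random walks. In general the inclusion neither contains nor is contained in the Filippov regularization of the mean field. As an application we obtain the limiting dynamics of $\epsilon$-greedy Q-learning with function approximation along a single trajectory. Its limit can depend on the variance of the rewards, and it can diverge although its mean field is globally asymptotically stable.
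\end{abstract}

\section{Introduction}
A stochastic approximation scheme with iterate-dependent Markov noise has the form
\begin{equation}\label{std}
X_{n+1}=X_n+a(n)\left(h(X_n,S_n)+M_{n+1}\right),\qquad S_{n+1}\sim\Pi(X_n,S_n).
\end{equation}
Suppose that $h$ and $\Pi$ are continuous and that $\Pi(x,\cdot)$ has a unique stationary distribution $\mu_x$. The iterates then track the o.d.e.\ driven by the \emph{mean field} $\bar h(x)=\int h(x,s)\mu_x(ds)$ \cite{bmp,borkar06}. Bena\"im, Hofbauer and Sorin \cite{bhs} developed the ODE method for set-valued drifts. Yaji and Bhatnagar \cite{yb} allowed a set-valued drift $H(x,s)$ together with Markov noise, and proved that the iterates track
\begin{equation}\label{ybdi}
\frac{dx}{dt}\in\hat H(x):=\bigcup_{\mu\in D(x)}\int_{\cS}H(x,s)\,\mu(ds),
\end{equation}
where $D(x)$ is the set of stationary distributions of the continuous kernel $\Pi(x,\cdot)$. One of their applications is to a discontinuous $h$, which they enclose in a set-valued map.

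In many algorithms the kernel is discontinuous too. An $\epsilon$-greedy policy, a best response or a threshold rule changes the law of the data abruptly when the iterate crosses a surface, and the iterates may converge to such a surface. Chen and Maguluri \cite[section 6.2]{cm}, surveying the finite-time theory, single out these kernels as an important open direction. Three approaches to discontinuities are available.
\begin{itemize}
\item One may assume that averaging over the noise smooths them out \cite{fmsv}. This excludes the examples above.
\item One may regard the side of the surface as an unknown control \cite{borkar06,yb}. This is valid, but the resulting inclusion can be far too large.
\item One may use the Filippov regularization \cite{filippov} of $\bar h$. This is valid when the samples are drawn afresh from $\mu_{X_n}$; see \cite{gt} for $\epsilon$-greedy methods and \cite{bs,borkar26} for related results. For Markov samples we shall see that it is false.
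\end{itemize}

In this paper we identify the limiting dynamics exactly. We construct a set-valued map $W$ with the following properties.
\begin{itemize}
\item[(1)] The recursion tracks $\dot x\in W(x)$, and so does every perturbation of it whose average size vanishes (Theorem \ref{apt}).
\item[(2)] Conversely, such perturbations follow every solution, and their limit sets are exactly the internally chain transitive sets (Theorems \ref{exact} and \ref{ls}). For Gaussian noise there is also a converse without perturbations (Theorem \ref{gauss}).
\item[(3)] The solutions are the limits of polygons that move, on each face of the switching pattern, with the velocity of a stationary random walk attached to that face (Theorem \ref{exact}). For non-degenerate noise there is at most one such velocity at each point.
\end{itemize}
The switching surfaces may meet in any codimension and may be tangent to each other (Theorem \ref{curved}).

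The starting point is that, near a switching surface, the distance to the surface divided by $a(n)$ moves as fast as the noise and has to be averaged jointly with it. This idea comes from queueing theory, which contains the closest earlier work. The velocities in (3) are the analogue of the second vector field of Malyshev and Menshikov \cite{malyshev,fmm}, and the compactification in section \ref{lp} is that of Hunt and Kurtz \cite{hk}. Their method expresses the limiting velocity as a convex combination of the velocities of adjacent faces, with weights that are in general undetermined. The weights have been identified under Lyapunov conditions and in particular models \cite{zz,pw}. Our contribution is to determine, without such conditions, exactly which motions occur. The tool is a Poisson inequality whose solutions may grow linearly in the rescaled distance.

\noindent\emph{Organization of the paper:}

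Section \ref{ra} gives the recursion and the assumptions, and section \ref{bg} collects notation and standard facts. Section \ref{ldi} defines the limiting inclusion. Section \ref{lp} studies the stationary processes seen at the scale of one step. The main theorems are proved in section \ref{an}, and two variants in section \ref{var}. Section \ref{app} contains applications and section \ref{conc} lists some open questions.

\section{Recursion and assumptions}\label{ra}
Let $\sigma_1,\dots,\sigma_m$ be non-constant affine functions on $\R^d$. Curved surfaces are reduced to this case in section \ref{var}. A \emph{face} is a non-empty level set of $x\mapsto(\sgn\sigma_1(x),\dots,\sgn\sigma_m(x))\in\{-1,0,1\}^m$, and $G(x)$ denotes the face containing $x$. We study
\begin{equation}\label{rec}
X_{n+1}=X_n+a(n)\left(\Delta_{n+1}+e_{n+1}\right)
\end{equation}
under the following assumptions, in which $t(n):=\sum_{j<n}a(j)$.
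\begin{itemize}
\item[(A1)] $\cS$ and $\cU$ are compact metric spaces. For each face $G$, the map $K_G:\R^d\times\cS\times\cU\to\mathcal P(\R^d\times\cS)$ is weakly continuous, and $\int|\delta|^2K_G(x,s,u)(d\delta,ds')$ is bounded on compact sets.
\item[(A2)] The variables $X_n,\Delta_n\in\R^d$, $S_n,\tilde S_n\in\cS$ and $U_n\in\cU$ are adapted to a filtration $\{\mathscr F_n\}$. The conditional law of $(\Delta_{n+1},\tilde S_{n+1})$ given $\mathscr F_n$ is $K_{G(X_n)}(X_n,S_n,U_n)$.
\item[(A3)] The step sizes are positive and non-increasing, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[(A4)] With $\beta_n:=|e_n|+d_\cS(S_n,\tilde S_n)$, almost surely
$\sum_{n:\,t\le t(n)\le t+1}a(n)\beta_{n+1}\to0$ as $t\to\infty$.
\item[(A5)] Almost surely $\sup_n|X_n|<\infty$.
\end{itemize}

Let $h_G(x,s,u)$ be the mean of $\delta$ under $K_G(x,s,u)$. By (A1) and (A2), $\Delta_{n+1}$ is the sum of the drift $h_{G(X_n)}(X_n,S_n,U_n)$ and a martingale difference. The drift, the martingale noise and the transition kernel may all change from face to face. The sequence $U_n$ is arbitrary, so set-valued drifts and controlled kernels are included. Nothing is assumed about irreducibility or uniqueness of stationary distributions.

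Assumption (A4) holds for the algorithm itself, where $e_n=0$ and $S_n=\tilde S_n$. It also permits a vanishing bias and occasional corruptions of the iterate or of the noise state. Unlike the additive noise assumption of \cite{yb}, it bounds a sum of norms and not the norm of a sum. Martingale noise must therefore be placed in $K_G$. This cannot be avoided, since its law affects the limit (Proposition \ref{ql}).

Assumptions (A3) and (A5) are the usual step size and stability conditions. Assumption (A1) is in force throughout.

\section{Background}\label{bg}
\subsection{Faces}
Write $\sigma=(\sigma_1,\dots,\sigma_m)$, and let $A$ be its linear part, with rows $A_i$. For a face $G$, let $\sgn_i(G)$ be the sign of $\sigma_i$ on $G$ and put
\[
I(G):=\{i:\sgn_i(G)=0\},\qquad T_G:=\bigcap_{i\in I(G)}\ker A_i,\qquad N_G:=T_G^\perp .
\]
Let $\pi_G$ be the orthogonal projection onto $N_G$. The face $G$ is convex and is open in an affine space with direction $T_G$. A point lies in $\bar G$ if and only if each $\sigma_i$ either vanishes there or has sign $\sgn_i(G)$. We write $G'\succeq G$ if $G'$ and $G$ have the same signs outside $I(G)$. The cones
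\[
C_G(G'):=\{y\in N_G:\ \sgn A_iy=\sgn_i(G')\text{ for all }i\in I(G)\},\qquad G'\succeq G,
\]
form a partition of $N_G$.

\subsection{Couplings}
Products carry the sum metric. By the moment bound, each $K_G$ is continuous for the Wasserstein distance $\mathcal W_1$. On any compact subset of $\R^d$ there is therefore a modulus of continuity $\varpi$ with
\[
\mathcal W_1\big(K_G(x,s,u),K_G(x',s,u)\big)\le\varpi(|x-x'|)\quad\text{for all }G,s,u .
\]
An optimal coupling of two laws can be chosen as a measurable function of these laws \cite[Corollary 5.22]{villani}.

\subsection{Pseudotrajectories and chains}
Let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t(n))=X_n$, taken constant for $t<0$, and let $L(\bar x)$ be its limit set. A solution of a differential inclusion (DI) is a locally absolutely continuous curve that satisfies it almost everywhere. The next two notions are from \cite{bhs}.

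A bounded path $\bar x$ is an \emph{asymptotic pseudotrajectory} (APT) of a DI if its translates $\bar x(t+\cdot)$ are relatively compact for locally uniform convergence, and all their limit points as $t\to\infty$ are solutions.

A non-empty compact set $\mathcal A$ is \emph{internally chain transitive} if the following holds for all $x,y\in\mathcal A$ and $\ve,T>0$. There are solutions $\bx_j:[0,t_j]\to\mathcal A$, $1\le j\le l$, with $t_j>T$, such that $|\bx_1(0)-x|$, $|\bx_l(t_l)-y|$ and all $|\bx_j(t_j)-\bx_{j+1}(0)|$ are at most $\ve$.

\section{Limiting differential inclusion and its properties}\label{ldi}
Fix a face $G$ and a point $x$. Freeze the first argument of the kernels at $x$, and measure the displacement normal to $G$ in units of the step size. This gives a random walk on $N_G\times\cS$, which we call the \emph{$G$-walk at $x$}. Its states, together with the choices available in them, form the closed set
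\[
\Xi_G:=\big\{\xi=(y,s,G',u):\ G'\succeq G,\ y\in\overline{C_G(G')},\ s\in\cS,\ u\in\cU\big\}.
\]
Write $K(x,\xi):=K_{G'}(x,s,u)$ and $h(x,\xi):=h_{G'}(x,s,u)$. For a Lipschitz function $\psi:N_G\times\cS\to\R$, put
\[
\cL_x\psi(\xi):=\int\big[\psi(y+\pi_G\delta,s')-\psi(y,s)\big]K(x,\xi)(d\delta,ds').
\]

\begin{definition}
\begin{itemize}
\item[(i)] A probability measure $\nu$ on $\Xi_G$ is \emph{stationary at $x$} if $\int\cL_x\psi\,d\nu=0$ for all bounded Lipschitz $\psi$. Let
\[
V_G(x):=\Big\{\int h(x,\xi)\,\nu(d\xi):\ \nu\text{ stationary at }x\Big\}.
\]
\item[(ii)] Let $W_G(x)$ be the set of $w\in\R^d$ such that
\begin{equation}\label{cell}
\langle p,w\rangle\le\sup_{\xi\in\Xi_G}\big[\langle p,h(x,\xi)\rangle+\cL_x\psi(\xi)\big]
\end{equation}
for every $p\in\R^d$ and every Lipschitz $\psi$, bounded or not.
\end{itemize}
\end{definition}
The limiting differential inclusion is
\begin{equation}\label{di}
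\frac{dx}{dt}\in W(x):=W_{G(x)}(x).
\end{equation}
The map $W$ may have empty values and need not be upper semicontinuous, so the theory of \cite{bhs} cannot be applied to it directly.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $W_G(x)$ is a compact convex subset of $T_G$, bounded locally uniformly in $x$.
\item[(ii)] $V_G(x)$ is a convex subset of $W_G(x)$.
\item[(iii)] Let $\cU$ be a single point and $\cS$ be finite. Suppose that there is an irreducible stochastic matrix $P$ such that every measure $K_{G'}(x,s)(\cdot\times\{s'\})$ has a density, which is everywhere positive when $P(s,s')>0$. Then there is at most one stationary law on $\Xi_G$. If it exists, it is ergodic and its $(y,s)$-marginal has a positive density.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The conditions \eqref{cell} define a closed convex set. Taking $\psi=0$ gives the bound. Taking $p\in N_G$ and $\psi=-\langle p,y\rangle$ gives $w\in T_G$.

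(ii) Mixtures of stationary laws are stationary. By truncation and dominated convergence, $\int\cL_x\psi\,d\nu=0$ for all Lipschitz $\psi$. Now integrate the bracket in \eqref{cell} against $\nu$.

(iii) The $(y,s)$-marginal of a stationary law is reproduced by one step. It therefore has a density, which is positive by irreducibility. Hence $G'$ is almost surely the face with $y\in C_G(G')$. The stationary laws are thus the invariant laws of one Markov kernel, and they are mutually equivalent. This gives uniqueness and ergodicity.
\end{proof}

We next show that the walk can be made to move with any velocity in $W_G(x)$ at an arbitrarily small cost per step. Fix $s_0\in\cS$ and put $o:=(0,s_0)$.

\begin{definition}
A \emph{run} of the $G$-walk at $x$ consists of a filtration, a bounded stopping time $\tau\ge1$, and adapted variables $\xi_j=(Y_j,S_j,G_j,U_j)\in\Xi_G$ for $j<\tau$ and $(\Delta_j,\tilde S_j)$ for $1\le j\le\tau$. The starting point $(Y_0,S_0)$ is deterministic, and on $\{j<\tau\}$ the pair $(\Delta_{j+1},\tilde S_{j+1})$ has conditional law $K(x,\xi_j)$. With $(Y_\tau,S_\tau):=o$, the \emph{displacement} and the \emph{cost} are
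\[
D:=\sum_{j=1}^{\tau}\Delta_j,\qquad
\Gamma:=\sum_{j=1}^{\tau}\Big(|Y_j-Y_{j-1}-\pi_G\Delta_j|+d_\cS(S_j,\tilde S_j)\Big).
\]
We require $\E\Gamma^2<\infty$. A \emph{loop} is a run starting at $o$.
\end{definition}

\begin{lemma}\emph{[cheap loops]}\label{loop}
Let $w\in W_G(x)$ and $\ve>0$. There is a loop of constant length $b$, with $G_0=G$, such that $\E[\Gamma+|D-bw|]\le\ve b$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of pairs $(\E D/\E\tau,\ \E\Gamma/\E\tau+r)$, over all loops and all $r\ge0$. It is convex, because a random choice between two loops is a loop. We claim that $(w,0)\in\bar{\mathcal R}$. If not, separation gives $p\in\R^d$, $\Lambda\ge0$ and $c<\langle p,w\rangle$ such that the \emph{payoff} $\E[\langle p,D\rangle-c\tau-\Lambda\Gamma]$ of every loop is at most $0$.

We build a function violating \eqref{cell}, in the manner of Ma\~n\'e's action potential \cite{mane}. For a run $\mathsf r$ with starting point $z_{\mathsf r}$, let
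\[
\psi_{\mathsf r}(z):=\text{payoff}(\mathsf r)-\Lambda\operatorname{dist}(z,z_{\mathsf r}),\qquad\psi:=\sup_{\mathsf r}\psi_{\mathsf r}.
\]
Take $\xi=(y,s,G',u)\in\Xi_G$ and runs $\mathsf r_1,\dots,\mathsf r_l$. Make one step from $\xi$, select the $\mathsf r_i$ for which $\psi_{\mathsf r_i}$ is largest at the landing point, jump to its starting point and follow it. This is a run from $(y,s)$ with payoff
\begin{equation}\label{dp}
\langle p,h(x,\xi)\rangle-c+\int\max_{i\le l}\psi_{\mathsf r_i}(y+\pi_G\delta,s')\,K(x,\xi)(d\delta,ds').
\end{equation}
For $(y,s)=o$ and $l=1$ it is a loop, so \eqref{dp} is at most $0$. This bounds $\psi_{\mathsf r}(o)$ from above, uniformly in $\mathsf r$. Hence $\psi$ is finite and $\Lambda$-Lipschitz, and by separability it is the supremum of countably many $\psi_{\mathsf r}$. For general $\xi$, the payoff \eqref{dp} is at most $\psi(y,s)$. Monotone convergence gives $\langle p,h(x,\xi)\rangle+\cL_x\psi(\xi)\le c$ for all $\xi$. This contradicts \eqref{cell} and proves the claim.

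Choose a loop with $|\E D/\E\tau-w|+\E\Gamma/\E\tau<\ve$. Begin with a one-step loop that uses the face $G$, continue with independent copies of the chosen loop, and stop at time $b$ with a jump to $o$. The copies have bounded length, so the first step and the last, incomplete, copy contribute $O(1)$ in mean. The law of large numbers in $L^1$ gives the assertion for large $b$.
\end{proof}

\begin{definition}
Let $F$ stand for $V$ or $W$. A continuous piecewise affine path $\bz:[0,T]\to\R^d$ is an \emph{$(F,\ve)$-polygon} if its finitely many pieces can be divided into two classes as follows.
\begin{itemize}
\item Each \emph{regular} piece, with its endpoints, lies in one face $G$ and within distance $\ve$ of some $x'\in\bar G$. Its velocity belongs to $F_G(x')$.
\item The durations and the lengths of the remaining, \emph{exceptional}, pieces add up to at most $\ve$.
\end{itemize}
An \emph{$F$-curve} is a uniform limit of $(F,\ve_k)$-polygons with $\ve_k\to0$.
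\end{definition}
By Lemma \ref{basic}, every $V$-curve is a $W$-curve and every $W$-curve is Lipschitz. Note that the exceptional pieces must be small in total and not only one by one. A polygon therefore cannot chatter across an attracting surface to mix the velocities of the two sides.

\begin{lemma}\label{vitali}
Every solution $\bx:[0,T]\to\R^d$ of DI \eqref{di} is a $W$-curve. The approximating polygons can be chosen to join $\bx(0)$ to $\bx(T)$, and to begin and end with exceptional pieces.
\end{lemma}
\begin{proof}
Fix $\eta>0$. For almost every $t$ we have $w:=\dot\bx(t)\in W(\bx(t))\subseteq T_{G(\bx(t))}$. For all small $\ell$, the segment $\bx(t)+[0,\ell]w$ then lies in $G(\bx(t))$ and within $\eta$ of $\bx(t)$, and $|\bx(t+r)-\bx(t)-rw|\le\eta r$ for $r\le\ell$. By Vitali's covering theorem, finitely many disjoint intervals $[t,t+\ell]\subset(0,T)$ of this kind cover $[0,T]$ up to measure $\eta$. Use their segments as regular pieces and interpolate linearly in the gaps. Since $\bx$ is Lipschitz, the gaps have total duration and length $O(\eta)$, and the polygon is within $O(\eta)$ of $\bx$.
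\end{proof}

\section{Space of limit processes}\label{lp}
Let $\mathcal C$ be the set of all limits of sequences $(x_k,\sigma(x_k)/a_k,G(x_k))$ with $a_k\downarrow0$. The limits are taken in the product of $\R^d$, $[-\infty,\infty]^m$ and the finite set of faces. The set $\mathcal C$ is closed.

\begin{lemma}\label{geom}
Let $(x,z,G')\in\mathcal C$ and $I:=\{i:|z_i|<\infty\}$. There is a unique face $G=G[z]$ with $I(G)=I$ and $\sgn_i(G)=\sgn z_i$ for $i\notin I$. Moreover $x\in\bar G$ and $G'\succeq G$. There is a unique $y\in N_G$ with $A_iy=z_i$ for $i\in I$, and it lies in $\overline{C_G(G')}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the projection onto the span of the rows $A_i$, $i\in I$, and put $y_k:=\pi(x_k-x)/a_k$. For $i\in I$ we have $\sigma_i(x)=0$, so $A_iy_k=\sigma_i(x_k)/a_k\to z_i$. Hence $y_k$ converges to some $y$. For large $k$ the point $x_k-a_ky_k$ has the signs required of $G$, and it tends to $x$. Finally, $G'=G(x_k)\succeq G$ and $y_k\in C_G(G')$ for large $k$.
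\end{proof}

\begin{definition}
A \emph{limit process} is a stationary sequence $(X,Z_j,G_j,S_j,U_j,\Delta_{j+1})_{j\ge0}$, with $X$ a bounded random vector, such that
\begin{itemize}
\item[(i)] $(X,Z_j,G_j)\in\mathcal C$ and $Z_{j+1}=Z_j+A\Delta_{j+1}$;
\item[(ii)] given $X$ and the variables with index at most $j$, the pair $(\Delta_{j+1},S_{j+1})$ has law $K_{G_j}(X,S_j,U_j)$.
\end{itemize}
For $0<\eta<1$, a string $(z,\delta_1,\dots,\delta_b)$ is \emph{$\eta$-good for $(G,v)$} if
\begin{equation}\label{good}
\Big|\frac1b\sum_{j=1}^b\delta_j-v\Big|<\eta,\qquad
|z_i|<\eta b\ \ (i\in I(G)),\qquad
\sgn_i(G)\,z_i>\frac b\eta\ \ (i\notin I(G)).
\end{equation}
\end{definition}
These conditions define an open set of strings.

\begin{lemma}\emph{[one face at a time]}\label{erg}
For a limit process, $b^{-1}\sum_{j=1}^b\Delta_j$ converges almost surely to a random vector $\bar v\in V_{G[Z_0]}(X)$, and $\E\bar v=\E\Delta_1$. For each $\eta$, almost surely $(Z_0,\Delta_1,\dots,\Delta_b)$ is $\eta$-good for $(G[Z_0],\bar v)$ for all large $b$.
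\end{lemma}
\begin{proof}
The face $G=G[Z_j]$ does not depend on $j$. Lemma \ref{geom} turns the process into a stationary sequence $\xi_j=(Y_j,S_j,G_j,U_j)\in\Xi_G$ with $Y_{j+1}=Y_j+\pi_G\Delta_{j+1}$. Apply Birkhoff's theorem on the disjoint union of the Polish spaces $\Xi_G$. Almost surely, the empirical measures of the $\xi_j$ converge weakly to a random probability measure $\nu$ on $\Xi_G$.

For bounded Lipschitz $\psi$, both
\[
\psi(Y_{j+1},S_{j+1})-\psi(Y_j,S_j)-\cL_X\psi(\xi_j)\quad\text{and}\quad\Delta_{j+1}-h(X,\xi_j)
\]
are martingale differences bounded in $L^2$, so their averages tend to $0$. The functions $\cL_X\psi$ and $h(X,\cdot)$ are bounded and continuous. Using a countable family of $\psi$ that determines measures, we find that $\nu$ is stationary at $X$ and that $\bar v=\int h(X,\cdot)\,d\nu$. Birkhoff's theorem also gives $\E\bar v=\E\Delta_1$. The last assertion follows from the definition of $G[Z_0]$.
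\end{proof}

We can now compare $W$ with the velocities of the stationary walks.

\begin{proposition}\label{WV}
Let $x\in G$.
\begin{itemize}
\item[(i)] $V_G(x)\subseteq W(x)\subseteq\operatorname{co}\bigcup_{G'\succeq G}V_{G'}(x)$.
\item[(ii)] Suppose that there is a Lipschitz $\phi:N_G\to\R$ such that $\phi(y+t\pi_Gv)\le\phi(y)-t$ whenever $G'\succeq G$, $G'\ne G$, $v\in V_{G'}(x)$ and $y+[0,t]\pi_Gv\subset C_G(G')$. Then $W(x)=V_G(x)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The first inclusion is Lemma \ref{basic}(ii). Let $w\in W(x)$ and take the loop of Lemma \ref{loop} with $\ve=1/k$. Place independent copies end to end and start from a uniformly random phase. This gives a stationary sequence with mean cost at most $1/k$ per step. Put $Z_{j,i}:=A_iY_j$ for $i\in I(G)$ and $Z_{j,i}:=\sgn_i(G)\cdot\infty$ otherwise. Then $(x,Z_j,G_j)\in\mathcal C$, because $x+aY_j\in\bar G_j$ for small $a$.

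The laws of these sequences are tight. Since the cost vanishes and the kernels are continuous, a subsequence converges to a limit process with $X=x$ and $G[Z_0]\succeq G$. By uniform integrability $\E\Delta_1=w$, so $w=\E\bar v$. The mean of a random vector with values in a convex subset of $\R^d$ lies in that subset. Lemma \ref{erg} now proves (i).

(ii) It suffices to show that $\lambda:=\Pp(G[Z_0]\ne G)$ is zero. Fix a small $\eta$. Let $B_0$ be the event that $(Z_0,\Delta_1,\dots,\Delta_b)$ is $\eta$-good for some $(G,v)$ with $v\in V_G(x)$. Let $B_1$ be the corresponding event for the faces $G'\succeq G$ other than $G$. These events are open and disjoint. By Lemma \ref{erg} and the portmanteau theorem, we can fix $b$ so that the $k$-th sequence has $\Pp(B_1)>\lambda-\eta$ and $\Pp(B_0\cup B_1)>1-\eta$ for all large $k$ in the subsequence.

Below, $C$ is independent of $\eta$, $b$ and $k$. On $B_1$, the projection $y$ of $Y_0$ onto $T_{G'}$ satisfies $|y-Y_0|\le C\eta b$ and $y+[0,b]\pi_Gv\subset C_G(G')$. On $B_0$ we have $\pi_Gv=0$. Up to a multiple of the cost of $b$ steps, $\phi(Y_b)-\phi(Y_0)$ is therefore at most $-b+C\eta b$ on $B_1$, at most $C\eta b$ on $B_0$, and at most $C\sum_{j\le b}|\Delta_j|$ elsewhere. Its mean is zero by stationarity. Using the Cauchy--Schwarz inequality and letting $k\to\infty$, we get $\lambda\le C\sqrt\eta$. Hence $\lambda=0$.
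\end{proof}

On an open face we have $N_G=\{0\}$, and $W(x)=V_G(x)$ is the usual set of stationary averages of the drift. Suppose now that we are in the setting of \cite{yb}: the next state has law $\Pi(x,s)$ for all $G$ and $u$, and $h_G(x,s,u)\in H(x,s)$ on $\bar G$. The $s$-marginal of each stationary law then lies in $D(x)$. Since $H(x,s)$ and $\hat H(x)$ are convex, part (i) gives $W(x)\subseteq\hat H(x)$.

\section{Recursion analysis}\label{an}
\subsection{Preliminaries}
Let $n_T$ be the first index with $t(n_T)\ge t(n)+T$. The total perturbation in the corresponding window is
\[
\Theta(n,T):=\sum_{j=n}^{n_T-1}a(j)\beta_{j+1}.
\]
Curves on $[0,T]$ are extended as constants beyond $T$. We first show that a small perturbation makes the recursion follow a given polygon. Controlled walks confined to tubes are used in a similar spirit by Dupuis and Ellis \cite{de}.

\begin{lemma}\emph{[following a polygon]}\label{real}
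For each compact set $\mathcal K$ there is a function $\kappa$ with $\kappa(0+)=0$ and the following property. For every $(W,\ve)$-polygon $\bz:[0,T]\to\mathcal K$ with $\ve\le1$, there are constants $a_*,B>0$ as follows. Let the step sizes be non-increasing with infinite sum, and let $a(n)\le a_*$. Then some recursion satisfying (A2) leads from $(X_n,S_n)=(\bz(0),s_0)$ to $(X_{n_T},S_{n_T})=(\bz(T),s_0)$, with
\begin{gather*}
|X_j-\bz(t(j)-t(n))|\le\ve\quad(n\le j\le n_T),\\
\E\,\Theta(n,T)\le\kappa(\ve)(1+T),\qquad
\operatorname{Var}\Theta(n,T)\le B\sum_{j=n}^{n_T-1}a(j)^2 .
\end{gather*}
\end{lemma}
\begin{proof}
We may take $n=0$. We prescribe $(X_j,S_j,U_j)$, draw $(\Delta_{j+1},\tilde S_{j+1})$ as (A2) requires, and let \eqref{rec} define $e_{j+1}$.

Consider a regular piece with face $G$, base point $x'$ and velocity $w\in W_G(x')$. Take the loop of Lemma \ref{loop} for the $G$-walk at $x'$, of length $b$, and mark its variables with primes. Put
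\[
\hat Y_j:=Y'_j+(\mathrm{Id}-\pi_G)\sum_{l\le j}\Delta'_l\quad(j<b),\qquad\hat Y_b:=bw .
\]
Since $w\in T_G$, Lemma \ref{loop} gives
\begin{equation}\label{lc}
\E\sum_{j=1}^b\Big(|\hat Y_j-\hat Y_{j-1}-\Delta_j'|+d_\cS(S'_j,\tilde S'_j)\Big)\le\ve b .
\end{equation}
Choose $r\in(0,\ve/2)$ smaller than the distance from the piece to each hyperplane $\{\sigma_i=0\}$ with $i\notin I(G)$.

Group the steps that fall within the piece into consecutive blocks of $b$ steps, and use an independent copy of the loop in each block. In a block starting at index $i$, put $q:=\bz(t(i))$, $X_i:=q$ and $X_{i+b}:=\bz(t(i+b))$. Take the noise states and the controls from the loop. For $0<j<b$ there are two cases.
\begin{itemize}
\item If $a(i)|\hat Y_j|<r$, then $q+a(i)\hat Y_j$ lies in the closure of $G'_j$. Obtain $X_{i+j}\in G'_j$ by moving this point at most $a(i)^2$ towards a fixed point of $G'_j$.
\item Otherwise put $X_{i+j}:=q$.
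\end{itemize}
Draw $(\Delta_{i+j+1},\tilde S_{i+j+1})$ from an optimal coupling with $(\Delta'_{j+1},\tilde S'_{j+1})$, using fresh randomness. For $j=0$ and in the first case, the two laws belong to the same face and $|X_{i+j}-x'|\le2\ve$. The conditional mean distance between the two pairs is then at most $\varpi(2\ve)$.

The contribution of the block to $\Theta$ is $a(i)$ times a variable bounded in $L^2$. The second case has probability $O(a(i)^2)$ by Chebyshev's inequality. By \eqref{lc}, the mean contribution is therefore at most
\[
a(i)\,b\,\big(\ve+\varpi(2\ve)\big)+O\big(a(i)-a(i+b)\big)+O\big(a(i)^2\big),
\]
with implied constants depending on the polygon. The sum over all blocks is at most $(\ve+\varpi(2\ve))T+O(a(0))$.

At all other indices put $(X_j,S_j):=(\bz(t(j)),s_0)$ and use a fixed control. The steps outside the blocks have total duration and length at most $\ve+O(a(0))$. Their mean contribution is at most $C\ve+O(a(0))$, where $C$ depends only on $\mathcal K$. For small $a_*$ this proves the first two bounds. Blocks and single steps begin and end in deterministic states, so their contributions are independent. This gives the variance bound.
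\end{proof}

\begin{lemma}\label{Wsol}
Every $W$-curve is a solution of DI \eqref{di}.
\end{lemma}
\begin{proof}
Let $\bx$ be a $W$-curve. The derivative of $\sigma_i\circ\bx$ vanishes almost everywhere on its zero set. So for almost every $t$ we have $\dot\bx(t)\in T_G$, where $x:=\bx(t)$ and $G:=G(x)$. Fix such a $t<T$, a vector $p$ and a $\Lambda$-Lipschitz $\psi$, and let $c$ be the supremum in \eqref{cell}.

Restrict an approximating polygon to $[t,t+\ell]$, and apply Lemma \ref{real} with a constant step size $a$. If the polygon is accurate enough, the iterates stay within $C\ell$ of $x$. For small $\ell$ it follows that $(Y_j,S_j,G(X_j),U_j)\in\Xi_G$, where $Y_j:=\pi_G(X_j-x)/a$. The mean increment of $\langle p,X_j\rangle+a\psi(Y_j,S_j)$ is then at most
\[
a\big[c+(|p|+\Lambda)\big(\varpi(C\ell)+\E\beta_{j+1}\big)\big].
\]
Sum over $j$, let $a\to0$, and then let the polygon tend to $\bx$. We obtain
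\[
\langle p,\bx(t+\ell)-x\rangle\le\ell\big[c+(|p|+\Lambda)\varpi(C\ell)\big]+\Lambda|\pi_G(\bx(t+\ell)-x)| .
\]
The last term is $o(\ell)$. Hence $\langle p,\dot\bx(t)\rangle\le c$.
\end{proof}

\subsection{Main result -- Asymptotic pseudotrajectory and its converse}

\begin{proposition}\label{win}
Assume (A1)--(A3) and (A5). Almost surely the following holds. If $n^k\to\infty$, $\Theta(n^k,T)\to0$ and $\bar x(t(n^k)+\cdot)\to\bx$ uniformly on $[0,T]$, then $\bx$ is a $V$-curve.
\end{proposition}
\begin{proof}
\emph{Step 1: the exceptional null set.} Put $Z_n:=\sigma(X_n)/a(n)$ and $\zeta_n:=(X_n,Z_n,G(X_n),S_n,U_n)$. For $r\ge0$ consider the martingale series
\begin{equation}\label{mart}
\sum_na(n)\,f(\zeta_n,\Delta_{n+1},\dots,\Delta_{n+r},\zeta_{n+r})\,\big[g_{n+r+1}-\E(g_{n+r+1}\mid\mathscr F_{n+r})\big],
\end{equation}
where $g_j:=g(\Delta_j,\tilde S_j)$. Let $f$ and $g$ range over countable measure-determining families of bounded continuous and of bounded Lipschitz functions respectively. Include also $r=0$, $f=1\{|X_n|\le R\}$ and $g=(|\delta|-M)^+$, for integers $R,M\ge0$. All these series converge almost surely, by (A1) and (A3). Fix a sample path on which they converge and the iterates are bounded. Below, $C$ may depend on this path and on $T$.

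\emph{Step 2: a limit process.} Choose an index $N\in[n^k,n^k_T)$ with probability proportional to $a(N)$. Let $Q_k$ be the law of $(\zeta_{N+j},\Delta_{N+j+1})_{j\ge0}$. Because the step sizes are monotone, the laws of $N$ and $N+1$ are $O(a(n^k))$ apart in total variation, and $a(N+1)/a(N)\to1$ in probability. By hypothesis $\beta_{N+1}\to0$ in mean. Step 1 and the moment bound give
\begin{equation}\label{ui}
\limsup_k\ \E\,(|\Delta_{N+1}|-M)^+\le\frac{C}{1+M},
\end{equation}
the expectation being over $N$. So the $Q_k$ are tight, and we may assume that they converge to a stationary law $Q$.

This is the law of a limit process. Indeed, $X_{N+1}-X_N\to0$ in probability, and all accumulation points of $(X_n,Z_n,G(X_n))$ lie in $\mathcal C$. The identity
\[
Z_{n+1}=\frac{a(n)}{a(n+1)}\big(Z_n+A\Delta_{n+1}+Ae_{n+1}\big)
\]
passes to the limit and gives property (i). Property (ii) follows from the convergence of \eqref{mart}, the continuity of the kernels, and $d_\cS(S_{N+1},\tilde S_{N+1})\to0$.

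\emph{Step 3: most indices are good.} Fix a small $\eta$. Call $n$ \emph{good} if both of the following hold.
\begin{itemize}
\item[(a)] There are a face $G$, a point $x'\in\bar G$ with $|x'-X_n|<\eta$, and $v\in V_G(x')$ such that $(Z_n,\Delta_{n+1},\dots,\Delta_{n+b})$ is $\eta$-good for $(G,v)$.
\item[(b)] $n+b\le n^k_T$, $\ a(n+b)>(1-\eta)a(n)$, and $\big|X_{n+b}-X_n-a(n)\sum_{j=1}^b\Delta_{n+j}\big|<\eta a(n)$.
\end{itemize}
Condition (a) defines an open event. By Lemmas \ref{geom} and \ref{erg}, we can fix $b$ so that its $Q$-probability exceeds $1-\eta$. For this $b$, the probability that $N$ satisfies (b) tends to one. Thus $N$ is good with probability greater than $1-\eta$ for all large $k$.

\emph{Step 4: the polygon.} Let $n$ be good. Put $\ell:=t(n+b)-t(n)$, and let $q$ be the projection of $X_n$ onto the affine hull of $G$. By \eqref{good} and (b),
\[
|q-X_n|\le C\eta\ell,\qquad|q+\ell v-X_{n+b}|\le C\eta\ell .
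\]
For $i\notin I(G)$ we have $\sgn_i(G)\sigma_i(X_n)>\ell/\eta$, so the segment $q+[0,\ell]v$ lies in $G$. Hence $X_n$ can be joined to $X_{n+b}$ in time $\ell$ by three pieces. The middle one is regular, runs along this segment and has duration $(1-2\eta)\ell$. The other two have duration and length at most $C\eta\ell$.

Scan the window from left to right. At a good index, insert these three pieces and advance by $b$. At any other index, keep the step of $\bar x$ as an exceptional piece and advance by one. The kept steps have total duration at most $C\eta$. By \eqref{ui} with $M=\lceil\eta^{-1/2}\rceil$, their total length is at most $C\sqrt\eta+\Theta(n^k,T)$ for large $k$.

After restriction to $[0,T]$ we have a $(V,C\sqrt\eta)$-polygon. It agrees with $\bar x(t(n^k)+\cdot)$ outside the blocks, and moves by $O(a(n^k))$ within each block. It therefore tends to $\bx$ as $k\to\infty$. Since $\eta$ was arbitrary, $\bx$ is a $V$-curve.
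\end{proof}

\begin{theorem}\emph{[APT]}\label{apt}
If (A1)--(A5) hold, then $\bar x(\cdot)$ is almost surely an APT of DI \eqref{di}.
\end{theorem}
\begin{proof}
By \eqref{mart} with $M=0$, and by (A4), the oscillation of $\bar x$ on $[t,t+\ell]$ is at most $C\ell+o(1)$ as $t\to\infty$. So $\bar x$ is bounded and uniformly continuous, and its translates are relatively compact. On any compact interval, a limit point of the translates is also a limit of translates by times $t(n^k)$. By (A4) and Proposition \ref{win} it is a $V$-curve there. Lemma \ref{Wsol} shows that it is a solution.
\end{proof}

\begin{theorem}\emph{[Exactness]}\label{exact}
Assume (A1) and (A3). For a continuous curve $\bx:[0,T]\to\R^d$ the following are equivalent.
\begin{itemize}
\item[(i)] $\bx$ is a solution of DI \eqref{di}.
\item[(ii)] $\bx$ is a $V$-curve.
\item[(iii)] For every $\ve>0$ and all large $n$, some recursion satisfying (A2), started from a deterministic state at time $n$, has $\E\,\Theta(n,T)\le\ve$ and $|X_j-\bx(t(j)-t(n))|\le\ve$ for $n\le j\le n_T$.
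\end{itemize}
\end{theorem}
\begin{proof}
Lemmas \ref{vitali} and \ref{real} show that (i) implies (iii), and Lemma \ref{Wsol} shows that (ii) implies (i). Assume (iii). Place independent recursions with $\ve=2^{-k}$ in well separated windows starting at indices $n^k$. Between the windows, use the perturbation to hold the state at the next starting point. The resulting process satisfies (A2) and (A5), and $\Theta(n^k,T)\to0$ almost surely. Proposition \ref{win} gives (ii).
\end{proof}

In particular, uniform limits of solutions are solutions, although $W$ is not upper semicontinuous.

\subsection{Characterization of limit sets}
For continuous flows, the corresponding description of the limit sets of pseudotrajectories goes back to Bena\"im and Hirsch \cite{bh}.

\begin{theorem}\emph{[Limit sets]}\label{ls}
Assume (A1) and (A3).
\begin{itemize}
\item[(i)] For every recursion satisfying (A2), (A4) and (A5), the set $L(\bar x)$ is almost surely internally chain transitive for DI \eqref{di}.
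\item[(ii)] Every internally chain transitive set $\mathcal A$ of DI \eqref{di} is the almost sure limit set of some recursion satisfying (A2), (A4) and (A5).
\end{itemize}
Consequently, all these recursions converge almost surely to a given closed set if and only if it contains every internally chain transitive set.
\end{theorem}
\begin{proof}
(i) The limit points of the translates of $\bar x$ are solutions with values in $L(\bar x)$. So for all large $t$, the path $\bar x(t+\cdot)$ is within $\ve/2$ of such a solution on $[0,2T]$. Given $x,y\in L(\bar x)$, choose large times $t$ and $t'>t+T$ at which $\bar x$ is within $\ve/2$ of $x$ and of $y$. Cutting $[t,t']$ into intervals with lengths in $(T,2T]$ gives the required chain.

(ii) Fix $x_0\in\mathcal A$. For each $k$, take a closed chain in $\mathcal A$ that starts and ends at $x_0$, has jumps of size at most $1/k$, and passes within $1/k$ of every point of $\mathcal A$. Cut its solutions into segments with durations in $[1,2]$. Approximate them by Lemma \ref{vitali}, and absorb the jumps into the first and last exceptional pieces. We obtain a finite cycle of $(W,C/k)$-polygons, each starting where the previous one ends. The cycle starts at $x_0$ and is within Hausdorff distance $C/k$ of $\mathcal A$.

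Choose $N_k$ so large that Lemma \ref{real} applies to every polygon of the $k$-th cycle from index $N_k$ on, and that $B\sum_{j\ge N_k}a(j)^2\le2^{-k}$ for each of their constants $B$. Hold the state at $(x_0,s_0)$ until index $N_1$. Then, for $k=1,2,\dots$, follow the $k$-th cycle at least once, and repeat it until the index exceeds $N_{k+1}$.

The iterates are bounded and have limit set $\mathcal A$. The total perturbations of the successive polygons have means tending to zero and summable variances. They therefore tend to zero almost surely. A time interval of length one meets at most three polygons, so (A4) holds.
\end{proof}

\section{Curved surface and unperturbed cases}\label{var}
\subsection{Curved switching surfaces}
Let $\Phi:\R^d\to\R^{d'}$ be any $C^1$ map, and let the faces now be those of finitely many affine functions on $\R^{d'}$. For example, $\Phi(x)$ may list the action values of a nonlinear approximator, or the polynomials defining a semialgebraic partition. We allow a small perturbation of the thresholds as well.
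\begin{itemize}
\item[(A2)$'$] Assumption (A2) holds with the face $G(\Phi(X_n)+\vartheta_n)$ in place of $G(X_n)$, where $\vartheta_n$ is adapted.
\item[(A4)$'$] Assumption (A4) holds, and almost surely $\vartheta_n\to0$ and $\sum_{n:\,t\le t(n)\le t+1}|\vartheta_{n+1}-\vartheta_n|\to0$.
\end{itemize}
Define $W^\Phi(x)$ by \eqref{cell}, with $G=G(\Phi(x))$ and with $\pi_G\delta$ replaced by $\pi_G\nabla\Phi(x)\delta$ in $\cL_x$. No rank condition is placed on the Jacobian $\nabla\Phi$.

\begin{theorem}\emph{[Curved surfaces]}\label{curved}
Theorems \ref{apt} and \ref{ls} hold for the DI $\dot x\in W^\Phi(x)$, with (A2)$'$ and (A4)$'$ in place of (A2) and (A4).
\end{theorem}
\begin{proof}
Consider $\hat X_n:=(X_n,\Phi(X_n)+\vartheta_n)\in\R^{d+d'}$, with increments $(\Delta_{n+1},\nabla\Phi(X_n)\Delta_{n+1})$ and faces $\R^d\times G$. This lifted system satisfies (A1) and (A2). The second component of its perturbation, multiplied by $a(n)$, is $\vartheta_{n+1}-\vartheta_n+r_n$, where
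\[
r_n:=\Phi(X_{n+1})-\Phi(X_n)-a(n)\nabla\Phi(X_n)\Delta_{n+1}.
\]
Under (A4) and (A5), the sums of $a(n)|\Delta_{n+1}|$ over unit time intervals are bounded and $X_{n+1}-X_n\to0$, as in the proof of Theorem \ref{apt}. Hence $|r_n|\le Ca(n)|e_{n+1}|+o(1)\,a(n)|\Delta_{n+1}|$, and the sums of $|r_n|$ over unit time intervals tend to zero.

Thus the recursions satisfying (A2)$'$, (A4)$'$ and (A5) correspond exactly to the lifted recursions that satisfy (A2), (A4) and (A5) and whose limit set lies in the graph of $\Phi$. By \eqref{cell}, a curve $(\bx,\Phi\circ\bx)$ solves the lifted DI if and only if $\dot\bx\in W^\Phi(\bx)$. Now apply the two theorems to the lifted system.
\end{proof}

\subsection{Gaussian noise without perturbation}
When the noise is non-degenerate, it can itself play the part of the perturbation.

\begin{theorem}\emph{[Unperturbed recursion]}\label{gauss}
Let $\cU$ be a single point and $\cS$ be finite. Suppose that under each $K_G(x,s)$ every next state has positive probability, and the increment is an independent $\mathcal N(h_G(x,s),\mathrm{Id})$ vector. Let $\bx:[0,T]\to\R^d$ be Lipschitz. Run \eqref{rec} from $(\bx(0),s_0)$ with $\beta_n\equiv0$ and constant step size $a$, and let $P_a(r)$ be the probability that $\sup_{[0,T]}|\bar x-\bx|<r$.
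\begin{itemize}
\item[(i)] If $\bx$ is not a solution of DI \eqref{di}, then $\limsup_{a\to0}a\log P_a(r)<0$ for some $r>0$.
\item[(ii)] If $\bx$ is a solution, then $\lim_{a\to0}a\log P_a(r)=0$ for every $r>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) There is a time $t<T$ at which $\dot\bx(t)\in T_{G(\bx(t))}$ violates \eqref{cell} for some $p$ and $\psi$. Use the notation of the proof of Lemma \ref{Wsol}, with $\ell$ small and $r$ much smaller than $\ell$. On the event in question, the martingale part of $\langle p,X_j\rangle/a+\psi(Y_j,S_j)$ gains at least $c'\ell/a$ during $[t,t+\ell]$, for some $c'>0$. Its increments are uniformly conditionally sub-Gaussian. Azuma's inequality gives the bound.

(ii) By Theorem \ref{exact} there is a $(V,\ve)$-polygon $\bz$ within $\ve$ of $\bx$. Let $\bar c$ bound the speeds of its regular pieces; this bound and the constants $C$ below do not depend on $\ve$. Put $O_n:=(X_n-\bz(na))/a$. We prescribe a succession of events of two kinds.

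Suppose that $|O_n|\le1$ and that the next $b$ steps fall within a regular piece with data $(G,x',v)$. We then ask that
\[
\Big|\sum_{j=1}^b\Delta_{n+j}-bv\Big|\le\ve b,\qquad\sum_{j=1}^b|\Delta_{n+j}|\le Cb .
\]
For the $G$-walk at $x'$, the probability of this event tends to one as $b\to\infty$ from almost every starting point, by Lemma \ref{basic}(iii) and the ergodic theorem. The convergence is uniform over starting points with $|y|\le1$, since their one-step laws are dominated by a single integrable density. Fix $b\ge1/\ve$ so that the probability is at least $1/2$ for every regular piece. For small $a$, the recursion and the walk use the same faces on this event, and the ratio of their densities is at least $e^{-C\varpi(2\ve)b}$. So the block succeeds with conditional probability at least $\frac12e^{-C\varpi(2\ve)b}$.

In every other case we \emph{steer} for one step. We ask that $\Delta_{n+1}$ fall within $1/2$ of the point of $\{|\delta|\le\bar c+2\}$ nearest to $(\bz((n+1)a)-X_n)/a$. This has conditional probability at least $e^{-C}$.

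A successful block increases $|O_n|$ by at most $\ve b$. The exceptional pieces increase it by at most $\ve/a$ in total. Apart from their effect, a successful steering step decreases $|O_n|$ by at least $1/2$ if $|O_n|>1$, and increases it by at most $1/2$ otherwise. The latter case occurs at most $\ve/a+O(1)$ times. Since $|O_0|\le\ve/a$, there are at most $C\ve/a$ steering steps, and $a|O_n|\le C\ve$ throughout. For small $\ve$ this gives
\[
\liminf_{a\to0}a\log P_a(r)\ge-C\big(\ve+\varpi(2\ve)\big).
\]
Let $\ve\to0$.
\end{proof}

\section{Applications}\label{app}
\subsection{Sliding motion}\label{slide}
Let $G$ be a face of codimension one, let $G^\pm$ be the open faces on its two sides, and let $x\in G$. Suppose that no vector of the compact convex sets $V_{G^\pm}(x)$ is tangent to $G$. Proposition \ref{WV}(ii) then applies with a function $\phi$ that is linear on each half of the line $N_G$. Hence
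\[
W(x)=V_G(x).
\]
Suppose further that the noise is as in Lemma \ref{basic}(iii). Then $W(x)$ has at most one element, so any sliding along $G$ obeys an ordinary differential equation. The same holds in every codimension under the hypothesis of Proposition \ref{WV}(ii).

If, in codimension one, the mean field on some side points away from $G$, then $W(x)=\emptyset$. Indeed, by the law of large numbers, the $G$-walk started far enough on that side tends to infinity with positive probability. A stationary law would charge these starting points, which is impossible. Thus the sliding on a repelling surface allowed by Filippov's inclusion never occurs.

\subsection{Lyapunov functions}
Let $\Psi$ be locally Lipschitz and agree on each face $G$ with a function $\Psi_G\in C^1(\R^d)$, and let $c$ be continuous. Suppose that
\[
\langle\nabla\Psi_G(x),v\rangle\le-c(x)\qquad\text{for all faces }G,\ x\in\bar G,\ v\in V_G(x).
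\]
Then every solution of DI \eqref{di} satisfies $\Psi(\bx(T))\le\Psi(\bx(0))-\int_0^Tc(\bx(t))\,dt$. This inequality holds along $(V,\ve)$-polygons up to an error that vanishes with $\ve$, and it passes to the limit by Theorem \ref{exact}. The gradient on one face is never tested against the velocity of another, and faces without a stationary walk need no test.

\subsection{Q-learning with $\epsilon$-greedy exploration}
Consider a finite Markov decision process with square integrable rewards, discount factor $\gamma$ and features $\varphi(s,u)\in\R^d$. Online Q-learning is the recursion
\[
X_{n+1}=X_n+a(n)\,\varphi(S_n,u_n)\Big(r_n+\gamma\max_u\langle\varphi(S_{n+1},u),X_n\rangle-\langle\varphi(S_n,u_n),X_n\rangle\Big).
\]
The action $u_n$ is uniformly random with probability $\epsilon\in(0,1)$. Otherwise it is greedy for $X_n$, with a fixed rule for ties. Take as the $\sigma_i$ the non-zero functions $\langle\varphi(s,u)-\varphi(s,u'),\cdot\rangle$. Then (A1), (A2) and (A4) hold, so DI \eqref{di} describes the algorithm whenever (A3) and (A5) hold. Smooth nonlinear approximators are covered by Theorem \ref{curved}.

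We solve one example. The state consists of a phase in $\{0,\dots,6\}$, which advances cyclically, and the last two decisions $u^-,u\in\{\pm1\}$. There is one action, with zero feature and zero reward, except in the following cases.
\begin{itemize}
\item In phase 0 the action is a new decision $u=\pm1$, with feature $(u,0,0)$. The reward is $r=-\lambda\zeta\mathcal E$. Here $\lambda\ge1$, $\mathcal E$ is exponential with mean one, and $\zeta=\pm1$ is an independent sign with mean $1/\lambda$.
\item In phase 2 the feature is $(0,1,0)$ and the reward is $u^-u$.
\item In phase 4 the feature is $(0,0,1)$.
\item In phase 5, if $u^-\ne u$, there are 90 actions. One has feature $(0,0,4)$ and the others have feature zero.
\end{itemize}
The mean of $r$ is $-1$, so the mean field does not depend on $\lambda$. Put $\rho:=1-\epsilon$.

\begin{proposition}\label{ql}
Assume (A3) and $a(0)<1/16$.
\begin{itemize}
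\item[(i)] Along every Filippov solution of the mean field, $(x_1,x_2)\to(0,\rho^2)$. For the algorithm, almost surely
\[
(X_{n,1},X_{n,2})\to(0,c_\lambda),\qquad c_\lambda:=\rho^2\,\frac{\lambda^2-1}{\lambda(\lambda+\rho)}<\rho^2 .
\]
\item[(ii)] Let $\lambda=1$, $\epsilon=0.9$ and $\gamma=0.9425$. Then $(0,\rho^2,0)$ is globally asymptotically stable for the Filippov inclusion of the mean field. Nevertheless $X_{n,3}\to\infty$ almost surely whenever $X_{0,3}>0$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The first two coordinates form a recursion of their own, with the single switching line $G=\{x_1=0\}$. The increment of $x_1$ is $ur-x_1$ in phase 0, and that of $x_2$ is $u^-u-x_2$ in phase 2. So $X_{n,2}$ is bounded. Also $\E(X_{n+1,1}^2\mid\mathscr F_n)\le X_{n,1}^2+Ca(n)^2$, and supermartingale convergence gives (A5). Off $G$ the mean field is
\[
\tfrac17\big(-\rho\sgn x_1-x_1,\ \rho^2-x_2\big).
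\]
This proves the claim about Filippov solutions. By section \ref{slide}, it also shows that $W=V_G$ on $G$.

Take a stationary $G$-walk, and let $Y$ and $Y'=Y+ur$ be its positions at two successive decisions $u$ and $u'$. They have the same law, which has no atoms. Write $u=\chi\sgn Y$, where $\chi$ is an independent sign with mean $\rho$. The walk crosses the line on the event $B:=\{\chi\zeta=1,\ \lambda\mathcal E>|Y|\}$, and
\[
|Y'|-|Y|=-\lambda\chi\zeta\mathcal E+2(\lambda\mathcal E-|Y|)1_B .
\]
The left side is an integrable difference of identically distributed variables, so its mean is zero. By lack of memory, the overshoot has mean $\lambda$ given $B$. Therefore
\[
\Pp(B)=\frac{\rho}{2\lambda},\qquad
\E(\chi\mid B)=\E(\chi\mid\chi\zeta=1)=\frac{\lambda\rho+1}{\lambda+\rho}.
\]
It follows that $\E[uu']=\rho\,\E[\chi(1-2\cdot1_B)]=c_\lambda$. Hence $W(0,x_2)\subseteq\{\frac17(0,c_\lambda-x_2)\}$.

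Off $G$, $|x_1|$ decreases at rate at least $\rho/7$. A bounded solution on $\R$ therefore stays in $G$, and must be the constant $(0,c_\lambda)$. Theorem \ref{apt} gives the convergence.

(ii) Let $x_3>0$. Phase 4 multiplies $x_3$ by $1+a(n)(4\gamma1_{\{u^-\ne u\}}-1)$. If $u^-\ne u$, phase 5 multiplies it by $1-16a(n)$ with probability $\rho+\epsilon/90=0.11$. Note that $4\gamma-16\cdot0.11=2.01$.

With the iterate frozen off $G$, successive decisions differ with probability $(1-\rho^2)/2=0.495$. The third component of the mean field is then $\frac17(2.01\cdot0.495-1)x_3$, which is negative. For $x_3<0$ it is $-c'x_3$ with a constant $c'>0$. Together with (i), this proves global asymptotic stability.

For the algorithm, $X_{n,3}$ stays positive. Let $a_j$ be the step size and $\iota_j$ the value of $u^-u$ in phase 2 of the $j$-th cycle. The increments of $X_{n,2}$ have bounded partial sums, and $X_{n,2}\to c_1=0$. Hence $\sum_{j\le J}a_j\iota_j=o(\sum_{j\le J}a_j)$. Up to a convergent martingale and summable terms, the value of $\log X_{n,3}$ after $J$ cycles is
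\[
\sum_{j\le J}a_j\Big(2.01\cdot\frac{1-\iota_j}2-1\Big)=\big(0.005+o(1)\big)\sum_{j\le J}a_j ,
\]
which tends to infinity.
\end{proof}

Part (i) separates the different approaches. If the side of the line is treated as a control, as in \cite{borkar06,yb}, then every point of $\{0\}\times[-\rho,\rho]$ is an equilibrium. The convex hull in Proposition \ref{WV}(i), which is what the method of \cite{hk} gives, leaves the segment $\{0\}\times[c_\lambda,\rho^2]$. Filippov's inclusion selects the wrong end of this segment, and DI \eqref{di} selects the right one.

\section{Conclusions and directions for future work}\label{conc}
We have identified the dynamics that govern stochastic approximation when the drift and the Markov kernel are only piecewise continuous. The mean field must be supplemented by the velocities of the stationary walks on the switching faces. These velocities then determine exactly the possible limit trajectories and limit sets of the recursion and its vanishing perturbations. The following questions remain.
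\begin{itemize}
\item[(1)] Stability has been assumed. Proposition \ref{ql}(ii) shows that it cannot be read off the mean field. A criterion based on the behavior of $W$ at infinity would be useful.
\item[(2)] When DI \eqref{di} has several solutions from one point, Theorem \ref{gauss} shows that, for Gaussian noise, none is exponentially unlikely. It does not say which of them are typical.
\item[(3)] Our results are asymptotic. A nearly optimal $\psi$ in \eqref{cell} plays the part of a solution of the Poisson equation, and may lead to finite-time bounds of the kind sought in \cite{cm}.
\item[(4)] The converse in Theorem \ref{curved} uses perturbations of the thresholds. At points where the switching surfaces are tangent, the exact dynamics without such perturbations may be smaller.
\end{itemize}

\end{document}
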